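# Limits of the Graph Minimum Factor Distance and Its Collapse under Edge Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum factor distance (MFD) of Fan (2025) compares two graphs through the distributions of their adjacency factors. It refines a simpler distance, MMFD, which reduces each graph to one number. In this work, we determine what the full-rank Gaussian MFD measures on large graphs. We show that the completion of the finite graphs under MFD is compact, and we identify all of its points. They are weighted factor distributions of graphons, in which only vertices with a deterministic neighborhood and finite energy carry weight. In particular, sparse graphs collapse to a line segment, and noisy graphs collapse to a single point. If the pairs of an arbitrary $n$-vertex graph are flipped with probability $p\in[2/n,1/2]$, the expected distance to that point is $O(1/(pn)+n^{-1/2})$, and this rate is optimal. We also prove that the largest number of graphs at pairwise distance at least $\varepsilon$ is $\exp\Theta(\varepsilon^{-4}\log(1/\varepsilon))$.

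## 1. Introduction

A distance that compares graphs of different sizes also defines a notion of convergence, and its limit objects show what the distance retains about a large graph. For the cut distance, the limit objects are graphons (Lovász, 2012). Fan (2025) introduced two other distances for large-scale clustering. Both factor the matrix absolute value of the self-looped adjacency matrix and treat the columns of the factor as a point cloud. After an optimal orthogonal alignment, MMFD compares the means of two clouds, and MFD compares the clouds by maximum mean discrepancy (MMD) (Gretton et al., 2012). Fan proved that both are pseudo-metrics, and gave perturbation and low-rank error bounds for MMFD. To our knowledge, the limit objects and the robustness of MFD have not been studied.

The closest results concern truncated spectral embeddings of random graphs. Tang et al. (2017) and Agterberg et al. (2020) showed that MMD between aligned embeddings gives consistent two-sample tests for low-rank models. Lei (2021) introduced the graph root distribution of a graphon and showed, under regularity conditions, that a suitably truncated embedding converges to it. Taing & Levin (2026) studied the effect of a misspecified embedding dimension. These results assume a generative model and discard most of the spectrum, whereas MFD is defined on all graphs and uses the whole spectrum.

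A second line of work concerns kernels in high dimension. El Karoui (2010) showed that high-dimensional noise rescales the rows and columns of a Gaussian kernel matrix. Similarly, an excess diagonal term appears in the representation of exchangeable Gram matrices by Dovbysh & Sudakov (1982). We use a deterministic form of this idea. The main difficulty for graphs is to determine which rescalings can actually occur.

In this work, we ask what MFD measures when graphs become large. Our contributions are as follows.

- We determine, for every graphon $W$, all MFD limits of graph sequences converging to $W$. This identifies the completion of the finite graphs under MFD.
- We show that all graphs collapse to one point once the expected number of random flips per vertex diverges, and we find the optimal rate.
- We determine the metric entropy of MFD up to a constant factor.
- We give a low-rank approximation of MFD whose error bound is independent of the graph size.

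Table 1 compares the two distances. MFD distinguishes far more graphs than MMFD, but tolerates much less noise.

| | MMFD | MFD |
|---|---|---|
| Completion | $[0,1]$ | admissible measures $\nu_{W,w}$ |
| Size of a largest $\varepsilon$-separated family | $\Theta(1/\varepsilon)$ | $\exp\Theta(\varepsilon^{-4}\log(1/\varepsilon))$ |
| Flip probability tolerated by all graphs | $o(1)$ | $o(1/n)$ |

Table 1: Behavior of MMFD and the full-rank Gaussian MFD on large graphs.

## 2. Methodology

### 2.1. Motivation

All graphs are finite and simple. For a graph $G$ on $n$ vertices, let $A$ be its adjacency matrix with ones on the diagonal, and let $|A|=(A^2)^{1/2}$. Choose vectors $\phi_1,\dots,\phi_n$ in $H=L^2[0,1]$ with $\langle\phi_u,\phi_v\rangle=|A|_{uv}$, and put $\nu_G=\frac1n\sum_u\delta_{\phi_u}$.

Fix $\beta>0$ and let $\zeta$ be the feature map of $k(z,z')=\exp(-\beta\|z-z'\|^2)$. It takes unit values and is $\sqrt{2\beta}$-Lipschitz. For measures on $H$ of mass at most one, write $\zeta(\nu)=\int\zeta\,d\nu$ and

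$$\mathrm{MFD}(\nu,\nu')=\inf_{R\text{ orthogonal}}\|\zeta(\nu)-\zeta(R\nu')\|.\tag{1}$$

We identify $G$ with $\nu_G$. Then (1) is the Gaussian case of Definition 2.7 of Fan (2025).

The extra dimensions of $H$ do not matter. If both measures lie in $\mathbb R^M$, the inner product $\langle\zeta(\nu),\zeta(R\nu')\rangle$ is a convex function of the compression of $R$ to $\mathbb R^M$. This compression is a convex combination of orthogonal matrices, so the infimum is attained in $O(M)$.

We write $\ast$ for the zero measure. Thus

$$\mathrm{MFD}(G,\ast)^2=\frac1{n^2}\sum_{u,v}k(\phi_u,\phi_v)\ge\frac1n.\tag{2}$$

Fan showed that $\mathrm{MMFD}(G,G')=|g(G)-g(G')|$, where $g(G)=n^{-1}(\mathbf 1^\top|A|\mathbf 1)^{1/2}$. So the limit space of MMFD is an interval. We seek the corresponding description for MFD.

### 2.2. Low-Rank MFD with Damping

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. Let $h_u$ be the component of $\phi_u$ that corresponds to the $d$ largest ones, where $0\le d<n$.

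**Proposition 2.1.** *Put $w_u=\exp(-\beta(|A|_{uu}-\|h_u\|^2))$. Then*

$$\mathrm{MFD}\Big(G,\ \frac1n\sum_uw_u\delta_{h_u}\Big)\le\sqrt{2\beta\sigma_{d+1}/n}\le\sqrt{2\beta}\,(d+1)^{-1/4}.$$

The small singular values therefore act by removing mass. Taking $d=0$ and $\theta(G)=\frac1n\sum_ue^{-\beta|A|_{uu}}$, we see that graphs with $o(n^2)$ edges satisfy

$$\mathrm{MFD}(G,G')=|\theta(G)-\theta(G')|+o(1).\tag{3}$$

On large sparse graphs, MFD is thus one-dimensional, as MMFD is.

### 2.3. The Limit Space

Let $\mu$ be Lebesgue measure on $[0,1]$. A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$, also viewed as an operator on $H$. Let $W_G$ be the step graphon of $A$. We write $G_n\to W$ if the orders of the graphs tend to infinity and, for suitable labelings, $W_{G_n}\to W$ in the cut norm $\|\cdot\|_\square$.

Let $(\lambda_i,f_i)$ be the orthonormal eigenpairs of $W$ with $\lambda_i\ne0$. For almost every $x$, the row $W_x=W(x,\cdot)$ equals $\sum_i\lambda_if_i(x)f_i$. Define

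$$e_W(x)=\sum_i|\lambda_i|f_i(x)^2,\qquad F_W=\{x:e_W(x)<\infty\}.$$

This is the graphon analogue of the vertex energy of Arizmendi et al. (2018). On $F_W$, define the factor and the diagonal value by

$$\phi_W(x)=\sum_i|\lambda_i|^{1/2}f_i(x)f_i,\qquad\Delta_W(x)=\sum_i\lambda_if_i(x)^2.$$

For a measurable weight $w:[0,1]\to[0,1]$ that vanishes off $F_W$, let $\nu_{W,w}$ be the image of $w\,d\mu$ under $\phi_W$.

**Definition 2.2.** The *visible set* of $W$ is

$$S_W=\{x\in F_W:\ W_x\text{ is }\{0,1\}\text{-valued almost everywhere}\}.$$

A weight $w$ is *admissible* if $w\le e^{-\beta(1-\Delta_W)}$ on $S_W$ and $w=0$ elsewhere.

We show in Appendix B.2 that $\Delta_W\in\{0,1\}$ almost everywhere on $S_W$. For $W=W_G$, the weight $1$ is admissible and gives $\nu_G$.

**Theorem 2.3 (Limits).** *Let $W$ be a graphon.*

*(a) If $G_n\to W$, then a subsequence converges in MFD to $\nu_{W,w}$ for some admissible $w$.*

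*(b) For every admissible $w$, there are graphs $G_n\to W$ that converge in MFD to $\nu_{W,w}$.*

*Consequently, the completion of the finite graphs under MFD is compact. It consists exactly of the measures $\nu_{W,w}$ with $w$ admissible, identified when at distance zero.*

The weights $0$ and $e^{-\beta}1_{S_W}$ are always admissible. Since $k>0$, we obtain the following dichotomy.

**Corollary 2.4.** *If $\mu(S_W)=0$, every sequence $G_n\to W$ converges in MFD to $\ast$. Otherwise, different sequences converging to $W$ have different MFD limits.*

Thus the graphon determines the MFD limit only when that limit is $\ast$.

### 2.4. Robustness to Edge Noise

Let $G_p$ be obtained from $G$ by flipping the adjacency of each pair of distinct vertices independently with probability $p$.

**Theorem 2.5 (Collapse).** *There are $c_\beta,C_\beta>0$ such that the following hold for all $n$ and $0<p\le1/2$.*

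*(a) Every $n$-vertex graph satisfies*

$$\mathbb E\,\mathrm{MFD}(G,G_p)\le\sqrt{2\beta}\,(pn)^{1/4},\qquad\mathbb E\,\mathrm{MMFD}(G,G_p)\le p^{1/4}.$$

*(b) Every $n$-vertex graph satisfies*

$$\mathbb E\,\mathrm{MFD}(G_p,\ast)\le\frac1{\sqrt n}+\frac{C_\beta}{pn}.$$

*(c) If $pn\ge2$, some $n$-vertex graph satisfies*

$$\mathbb E\,\mathrm{MFD}(G_p,\ast)\ge c_\beta\Big(\frac1{\sqrt n}+\frac1{pn}\Big).$$

For $1/n\ll p\ll1$, the noise asymptotically preserves the MMFD between any two graphs and sends their MFD to zero. Part (b) also covers every model with independent edges whose probabilities lie in $[p,1-p]$, because such a model is $G_p$ for a random $G$.

### 2.5. Resolution

Let $\mathcal N(\varepsilon)$ be the largest number of graphs, of arbitrary sizes, at pairwise MFD at least $\varepsilon$.

**Theorem 2.6 (Metric entropy).** *As $\varepsilon\to0$,*

$$\log\mathcal N(\varepsilon)=\Theta_\beta\big(\varepsilon^{-4}\log(1/\varepsilon)\big).$$

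The lower bound uses Theorem 2.3(b). Vertices of weight zero still influence the positions of the other vertices, and we use them to store information.

### 2.6. Comparison with Graph Root Distributions

If $e_W<\infty$ almost everywhere, then $\nu_{W,1}$ is the graph root distribution of Lei (2021), with the signs of the eigenvalues forgotten. One might expect it to be the MFD limit of graphs sampled from $W$. However, $\|\zeta(\nu_{W,w})\|<\|\zeta(\nu_{W,1})\|$ unless $w=1$ almost everywhere. By Theorem 2.3, some sequence $G_n\to W$ converges to $\nu_{W,1}$ if and only if $W\in\{0,1\}$ and $\Delta_W=1$ almost everywhere.

Truncation is therefore essential in the earlier consistency results. For the same reason, truncating MFD without the weights of Proposition 2.1 produces a different distance, even in the limit.

## 3. Examples

**Block models.** Samples from any two fixed stochastic block models with all probabilities in $(0,1)$ have expected MFD $O(n^{-1/2})$. This includes $G(n,0.1)$ and $G(n,0.9)$. In contrast, $g(G)^2=\langle1,|W_G|1\rangle$ is continuous in the cut norm, so their MMFD tends to $\sqrt{0.9}-\sqrt{0.1}$.

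**Half graphs.** Collapse also occurs without randomness. The graphon $W=1\{x+y>1\}$ has eigenvalues $(-1)^j/\omega_j$ and eigenfunctions $\sqrt2\sin(\omega_jx)$, where $\omega_j=(j+\frac12)\pi$ and $j\ge0$. Hence $e_W(x)=\infty$ for $x>0$, and every sequence converging to $W$ tends to $\ast$.

**Nearly complete graphs.** For $W=1$, the limits are $\theta\delta_z$ with $\|z\|=1$ and $0\le\theta\le1$. Complete graphs have $\theta=1$. Deleting edges independently with probability $1/n\ll p\ll1$ gives $\theta=0$.

**Sparse graphs.** For $W=0$, the coordinate $\theta$ in (3) fills the interval $[0,e^{-\beta}]$. Disjoint unions of cliques of size $o(n)$ all tend to the endpoint $e^{-\beta}$.

## 4. Conclusion

We determined the limit space of the Gaussian MFD, its optimal rate of collapse under noise, and its metric entropy. In the limit, only vertices with deterministic neighborhoods and finite energy carry mass.

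One limitation is that our results concern full-rank factors and a fixed $\beta$. The real-data experiments of Fan (2025) use truncated factors, so our results do not contradict them. We have not treated bandwidths that vary with $n$.

## A. Auxiliary Results

### A.1. Damping

**Lemma A.1.** *Let $v$ be a random variable in $[0,1]$.*

*(a) Let $h,r$ be random vectors in two fixed orthogonal subspaces of $H$, with $\mathbb E\langle r,z\rangle^2\le\tau\|z\|^2$ for all $z$. Then*

$$\big\|\mathbb E\,v\zeta(h+r)-\mathbb E\,ve^{-\beta\|r\|^2}\zeta(h)\big\|^2\le2\beta\tau.$$

*(b) If $\mathbb E\langle\phi,z\rangle^2\le\|z\|^2$ for all $z$, then*

$$\big\|\mathbb E\,v1\{\|\phi\|>\rho\}\zeta(\phi)\big\|^2\le4\rho^{-2}+e^{-\beta\rho^2/4}.$$

*Proof.* (a) By truncation we may assume that $r$ is bounded. Let primes denote an independent copy, and put $\omega=e^{-\beta\|r\|^2}$ and $s=2\beta\langle r,r'\rangle$. The left side equals

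$$\mathbb E\,vv'k(h,h')\omega\omega'(e^s-1)=2\beta\,\mathbb E\langle r,r'\rangle L,\qquad L=vv'k(h,h')\omega\omega'\sum_{j\ge0}\frac{s^j}{(j+1)!}.$$

The kernel $L$ is positive semidefinite with diagonal at most one. So $L=\sum_jV_jV_j'$ with $\sum_jV_j^2\le1$. By duality, the hypothesis gives $\|\mathbb EV_jr\|^2\le\tau\mathbb EV_j^2$. Hence $\mathbb E\langle r,r'\rangle L=\sum_j\|\mathbb EV_jr\|^2\le\tau$.

(b) Fix $z$ with $\|z\|>\rho$. The event $\|\phi-z\|\le\rho/2$ forces $\langle\phi,z/\|z\|\rangle\ge\rho/2$, so it has probability at most $4\rho^{-2}$. Thus $\mathbb Ek(z,\phi)\le4\rho^{-2}+e^{-\beta\rho^2/4}$. Integrate over $z$. □

### A.2. Spectral Tails

**Lemma A.2.** *Given a graphon $W$ and numbers $\varepsilon_n\to0$, there are positive $\tau_n\to0$ with the following properties. Let $W_n$ be any graphons with $\|W_n-W\|_\square\le\varepsilon_n$ and eigenpairs $(\lambda_{ni},f_{ni})$. Define the tail energy*

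$$\bar e_n=\sum_{|\lambda_{ni}|\le\tau_n}|\lambda_{ni}|f_{ni}^2.$$

*(a) For $\psi(\lambda)\in\{|\lambda|,\lambda,\lambda^2\}$, we have $\sum_{|\lambda_{ni}|>\tau_n}\psi(\lambda_{ni})f_{ni}^2\to\sum_i\psi(\lambda_i)f_i^2$ in measure on $F_W$.*

*(b) If the weight $v_n$ vanishes off $F_{W_n}$ and $w_n=v_ne^{-\beta\bar e_n}1_{F_W}$, then $\|\zeta(\nu_{W_n,v_n})-\zeta(\nu_{W,w_n})\|\to0$.*

*Proof.* For a graphon $U$, let $\phi_U^\tau$ be the part of the series for $\phi_U$ with $|\lambda|>\tau$. We have $\|U-W\|_{\rm op}^4\le4\|U-W\|_\square$ (Lovász, 2012, Lemma 8.12).

Fix $\tau>0$ different from all $|\lambda_i|$, and let $U\to W$ in cut norm. The spectrum of $U$ eventually avoids a neighborhood of $\pm\tau$. So for continuous $\psi$, the operator $\psi(U)1\{|U|>\tau\}$ converges in operator norm to its counterpart for $W$. These operators have rank at most $\tau^{-2}$, so their kernels converge in $L^2$. In particular, $\phi_U^\tau\to\phi_W^\tau$ in $L^2(\mu;H)$. The three truncated sums in (a) are inner products of rows of such kernels, so they converge in $L^1$.

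Let $\tau_n$ tend to zero through such thresholds, so slowly that these errors vanish uniformly over $\|U-W\|_\square\le\varepsilon_n$. On $F_W$, the truncated series for $W$ converge pointwise. This proves (a).

For (b), apply Lemma A.1(a) with $h=\phi_{W_n}^{\tau_n}$, with $r=\phi_{W_n}-h$ on $F_{W_n}$ and $r=0$ elsewhere, and with $\tau=\tau_n$. Since $\zeta$ is Lipschitz,

$$\zeta(\nu_{W_n,v_n})=\int v_ne^{-\beta\bar e_n}\zeta(\phi_W^{\tau_n})\,d\mu+o(1).$$

On $F_W$, dominated convergence lets us replace $\phi_W^{\tau_n}$ by $\phi_W$. Off $F_W$, we have $\|\phi_W^{\tau_n}\|\to\infty$ pointwise, so that part of the integral vanishes by Lemma A.1(b). □

### A.3. Ridge Leverage Scores

For a bounded self-adjoint operator $U$ and a vector $b$, the spectral theorem gives

$$\ell_{U,b}(t):=\langle b,(U^2+t^2)^{-1}b\rangle=\min_c\big(\|c\|^2+t^{-2}\|b-Uc\|^2\big),\tag{4}$$

with minimizer $U(U^2+t^2)^{-1}b$. For a row $b=U_x$, this is a ridge leverage score (Alaoui & Mahoney, 2015), equal to $\sum_i\lambda_i^2f_i(x)^2/(\lambda_i^2+t^2)$. Termwise integration gives

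$$e_U(x)=\frac2\pi\int_0^\infty\ell_{U,U_x}(t)\,dt,\qquad\sum_{|\lambda_i|\le\tau}|\lambda_i|f_i(x)^2\le\frac4\pi\int_0^\tau\ell_{U,U_x}(t)\,dt.\tag{5}$$

The first formula also gives $|A|_{uu}$ when $U=A$ and $b$ is column $u$ of $A$.

### A.4. Sampling

Let $X_1,\dots,X_r$ be independent and uniform in $[0,1]$, and fix $0\le\eta<1$. Let $T_r$ be the quantile function of

$$\mu_r=\eta\mu+\frac{1-\eta}r\sum_j\delta_{X_j}.$$

For bounded Borel functions $w$ and $W$,

$$\mathbb E\|w\circ T_r-w\|_1\to0,\qquad\mathbb E\|W(T_r\cdot,T_r\cdot)-W\|_1\to0.\tag{6}$$

For continuous functions, this holds because $T_r$ tends uniformly to the identity. The general case follows by $L^1$ approximation, using $\mathbb E\int|w|\,d\mu_r=\|w\|_1$ and $\mathbb E\int|W|\,d\mu_r^2\le\|W\|_1+\sup|W|/r$.

## B. Proof for Theorems

### B.1. Proof for Proposition 2.1

*Proof.* Apply Lemma A.1(a) to a uniform vertex $u$, with $r=\phi_u-h_u$ and $\tau=\sigma_{d+1}/n$. The second inequality follows from $(d+1)\sigma_{d+1}^2\le\|A\|_F^2\le n^2$. □

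### B.2. Proof for Theorem 2.3

*Proof.* We first check that $\Delta_W\in\{0,1\}$ almost everywhere on $S_W$. For almost all $x,y\in S_W$, we have $W(x,y)=\langle\phi_W(x),\operatorname{sgn}(W)\phi_W(y)\rangle$. By continuity, this bilinear form is $\{0,1\}$-valued on all pairs of points in the support of $\nu_{W,1_{S_W}}$, including pairs of equal points. This proves the claim.

**Part (a).** Apply Lemma A.2 with $W_n=W_{G_n}$ and $v_n=1$. Since $W_n$ is $\{0,1\}$-valued,

$$\sum_i\lambda_{ni}^2f_{ni}(x)^2=\int W_n(x,y)\,dy,$$

and the right side tends to $\int W(x,y)\,dy$ in $L^2$. By Lemma A.2(a), in measure on $F_W$,

$$\tau_n\bar e_n(x)\ge\sum_{|\lambda_{ni}|\le\tau_n}\lambda_{ni}^2f_{ni}(x)^2\longrightarrow\int W(x,y)(1-W(x,y))\,dy.$$

Therefore

$$\bar e_n\to\infty\quad\text{in measure on }F_W\setminus S_W.\tag{7}$$

The self-loops give $\sum_i\lambda_{ni}f_{ni}^2=1$. So, in measure on $S_W$,

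$$\bar e_n\ge1-\sum_{|\lambda_{ni}|>\tau_n}\lambda_{ni}f_{ni}^2\longrightarrow1-\Delta_W.$$

Pass to a subsequence along which $w_n=e^{-\beta\bar e_n}1_{F_W}$ converges weakly in $L^2$. By the last two displays, its limit $w$ is admissible. The map $w\mapsto\int_{F_W}w\,\zeta(\phi_W)\,d\mu$ is Hilbert–Schmidt, so $\zeta(\nu_{W,w_n})\to\zeta(\nu_{W,w})$ in norm. Lemma A.2(b) now proves (a).

**Part (b).** Call a pair $(U,v)$ *atomic* if there are finitely many disjoint intervals $C_j$, of total length less than one, such that:

- all rows $U_x$ with $x\in C_j$ equal one function, which is $\{0,1\}$-valued almost everywhere;
- on $C_j$, the weight $v$ is a constant $v_j\le e^{-\beta(1-\Delta_j)}$, where $\Delta_j$ is the value of $U$ on $C_j^2$;
- $v=0$ outside these intervals.

Eigenfunctions with nonzero eigenvalue are constant on each $C_j$. So, with $\chi_j=1_{C_j}/\mu(C_j)$,

$$\phi_U=|U|^{1/2}\chi_j\quad\text{on }C_j.\tag{8}$$

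We approximate atomic pairs by graphs, and then admissible pairs by atomic pairs. Both approximations hold simultaneously in cut norm and in MFD.

*Step 1: atomic pairs are limits of graphs.* Discard the intervals with $v_j=0$. Shrink the others while raising $v_j$ to $e^{-\beta(1-\Delta_j)}$, keeping $v_j\mu(C_j)$ fixed. This leaves $\nu_{U,v}$ unchanged.

Let $Z$ be the complement of the intervals, and replace $U$ on $Z^2$ by $(1-\gamma)U+\gamma/2$. By (8), the effect on $\nu_{U,v}$ vanishes as $\gamma\to0$. We may therefore assume that $S_U=\bigcup_jC_j$.

Sample $X_1,\dots,X_n$, join $u$ and $u'$ independently with probability $U(X_u,X_{u'})$, and order the vertices by their positions. The edge randomness has expected cut norm $O(n^{-1/2})$ (Lovász, 2012, Lemma 10.11). By (6) with $\eta=0$, we can choose realizations $G_n\to U$ for which the sets $C_{nj}=T_n^{-1}(C_j)$ converge in measure to $C_j$.

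The $n_j$ vertices in $C_{nj}$ form a clique or an independent set and have the same outside neighbors. Every zero-sum vector supported on them is an eigenvector of $A$ with eigenvalue $1-\Delta_j$. Hence on $C_{nj}$, with $\chi_{nj}=1_{C_{nj}}/\mu(C_{nj})$,

$$e_{W_{G_n}}=\langle\chi_{nj},|W_{G_n}|\chi_{nj}\rangle+(1-\Delta_j)(1-1/n_j)\longrightarrow\langle\chi_j,|U|\chi_j\rangle+1-\Delta_j.$$

By (8) and Lemma A.2(a), $\bar e_n\to1-\Delta_j$ in measure on $C_j$. Together with (7), this gives $e^{-\beta\bar e_n}1_{F_U}\to v$ in measure. Lemma A.2(b) shows that $G_n$ tends to $\nu_{U,v}$.

*Step 2: admissible pairs are limits of atomic pairs.* Redefine $W$ on the diagonal so that $W(x,x)=\Delta_W(x)$ for $x\in S_W$. Fix $0<\eta<1$ and put $U_r=W(T_r\cdot,T_r\cdot)$. The map $T_r$ equals $X_j$ on an interval $I_j$ of length $a=(1-\eta)/r$. Let $v_r=w(X_j)$ on $I_j$, and let $v_r=0$ elsewhere.

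Almost surely, $(U_r,v_r)$ is atomic, with intervals $\{I_j:X_j\in S_W\}$. Moreover,

$$\|v_r-w\|_1\le\eta+\|w\circ T_r-w\|_1.$$

By (6), there are $\varepsilon_r\to0$ with $\mathbb P(\|U_r-W\|_\square\le\varepsilon_r)\to1$. Take $\tau_r$ from Lemma A.2, and let $\bar e_r$ be the tail energy of $U_r$. We claim that

$$\mathbb E\int v_r\min(1,\bar e_r)\,d\mu\to0.\tag{9}$$

Condition on $X_1=x\in S_W$, and let $b$ be the row of $U_r$ on $I_1$. Put

$$c_t=W(W^2+t^2)^{-1}W_x,\qquad\rho_t(y)=W(x,y)-\langle W_y,c_t\rangle.$$

In (4), take $c=\eta^{-1}c_t\circ T_r$ outside $\bigcup_jI_j$ and $c=0$ inside. Then $\|c\|^2=\|c_t\|^2/\eta$ and $b-U_rc=\rho_t\circ T_r$. Separating the contribution of $I_1$ to the residual gives

$$\ell_{U_r,b}(t)\le Y_t+a\rho_t(x)^2/t^2,\qquad Y_t\ge0,\quad\mathbb E[Y_t\mid X_1=x]\le\ell_{W,W_x}(t)/\eta.$$

Our choice of the diagonal gives, for $t\le\tau$,

$$|\rho_t(x)|=\Big|\sum_i\frac{\lambda_if_i(x)^2t^2}{\lambda_i^2+t^2}\Big|\le\kappa_\tau(x):=\sum_i\frac{|\lambda_i|f_i(x)^2\tau^2}{\lambda_i^2+\tau^2}.$$

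The choice $c=1_{I_1}/a$ in (4) also gives $\ell_{U_r,b}(t)\le1/a$. Since $\int_0^\infty\min(1/a,a\kappa^2/t^2)\,dt=2\kappa$, inequality (5) yields

$$\mathbb E\big[\bar e_r|_{I_1}\,\big|\,X_1=x\big]\le\frac4\pi\Big(\frac1\eta\int_0^{\tau_r}\ell_{W,W_x}(t)\,dt+2\kappa_{\tau_r}(x)\Big).$$

Both terms tend to zero because $e_W(x)<\infty$. Exchangeability and dominated convergence prove (9).

We can now choose realizations with $\|U_r-W\|_\square\le\varepsilon_r$ and $\limsup\|v_re^{-\beta\bar e_r}1_{F_W}-w\|_1\le\eta$. By Lemma A.2(b), $\limsup\mathrm{MFD}(\nu_{U_r,v_r},\nu_{W,w})\le\eta$. Letting $\eta\to0$ and using Step 1 proves (b).

**Completion.** Every sequence of graphs has a constant subsequence or a subsequence converging to a graphon (Lovász, 2012, Theorems 9.23 and 11.59). By (a), it has a subsequence converging in MFD to an admissible measure. By (b), every admissible measure arises in this way. □

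### B.3. Proof for Theorem 2.5

The main step bounds the number of vertices whose leverage score is bounded away from one. Below, $C$ denotes an absolute constant.

**Lemma B.1.** *Let $A$ be the matrix of $G_p$. For $t\ge1$, put $P=t^2(A^2+t^2)^{-1}$ and $L_t=\#\{u:P_{uu}\ge1/8\}$. Then $\mathbb EL_t\le Ct^2/p$.*

*Proof.* Fix $u$. Let $B$ be $A$ with row and column $u$ removed, and let $a$ be column $u$ without its diagonal entry. Put

$$M=t^{-1}(t+\mathrm iB)^{-1},\qquad Q=\operatorname{Re}M=(B^2+t^2)^{-1}.$$

Then $M^*M\preceq Q$ and $\|M\|_{\rm op}\le1$. Since $P=t\operatorname{Im}(A-\mathrm it)^{-1}$, the Schur complement formula gives

$$P_{uu}=\operatorname{Re}(1/Z),\qquad Z=1+\mathrm i/t+a^\top Ma.$$

Condition on $B$. Write $a=\bar a+\xi$, where the $\xi_v$ are independent, centered, bounded by one, and of variance $s=p(1-p)$. Put

$$z=\mathbb EZ,\qquad h=\bar a^\top Q\bar a,\qquad\kappa=s\operatorname{tr}Q,\qquad m=\operatorname{Re}z=1+h+\kappa.$$

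We claim that

$$\mathbb E|Z-z|^4\le Cm^2.\tag{10}$$

For independent centered $\eta_v\in[-1,1]$ of variance at most $s$ and fixed vectors $y_v$, direct expansion gives

$$\mathbb E\Big\|\sum_v\eta_vy_v\Big\|^4\le3s^2\Big(\sum_v\|y_v\|^2\Big)^2+s\sum_v\|y_v\|^4.\tag{11}$$

Let $M_0$ be the off-diagonal part of $M$. Then

$$Z-z=2(M\bar a)^\top\xi+\sum_vM_{vv}(\xi_v^2-s)+\xi^\top M_0\xi.$$

We have $\|M\bar a\|^2\le h$ and $s\|M\|_F^2\le\kappa$, and every column of $M$ has norm at most one. By (11), the first two terms have fourth moments at most $16h^2$ and $3\kappa^2+\kappa$.

For the third term we use decoupling. If $N$ is real with zero diagonal, $F$ is convex, and $\xi'$ is an independent copy of $\xi$, then $\mathbb EF(\xi^\top N\xi)\le\mathbb EF(4\xi^\top N\xi')$ (Vershynin, 2018, Theorem 6.1.1). Applying this to the real and imaginary parts, and then using (11) twice, gives

$$\mathbb E|\xi^\top M_0\xi|^4\le C\,\mathbb E\|M_0\xi'\|^4\le C(3\kappa^2+\kappa).$$

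This proves (10).

Suppose that $m$ exceeds a large absolute constant. By (10), $|Z-z|\le m/2$ with probability at least $1/2$. On that event, $\operatorname{Re}Z\ge m/2$ and $|Z|\le3|z|/2$. So $\mathbb E[P_{uu}\mid B]\ge m/(9|z|^2)$.

On the other hand, $P_{uu}\ge1/8$ implies $|Z|\le8\le|z|/2$. By (10), this has probability at most $Cm^2/|z|^4\le C/|z|^2$. Hence

$$\mathbb P(P_{uu}\ge1/8\mid B)\le\frac Cm\,\mathbb E[P_{uu}\mid B].\tag{12}$$

For bounded $m$, (12) follows from Markov's inequality.

The function $\lambda\mapsto t^2/(\lambda^2+t^2)$ vanishes at infinity and has total variation $2$. Interlacing therefore gives $t^2\operatorname{tr}Q\ge\operatorname{tr}P-2$, and so $m\ge1+\kappa\ge st^{-2}\operatorname{tr}P$. Taking expectations in (12) and summing over $u$, we obtain

$$\mathbb EL_t\le C\,\mathbb E\sum_u\frac{P_{uu}}{st^{-2}\operatorname{tr}P}=\frac{Ct^2}s\le\frac{2Ct^2}p.\qquad\square$$

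*Proof of part (a).* Let $A,A'$ have orthonormal eigenpairs $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$. We use the standard identity

$$\|\psi(A)-\psi(A')\|_F^2=\sum_{i,j}(\psi(\lambda_i)-\psi(\lambda_j'))^2\langle x_i,x_j'\rangle^2.$$

It gives $\||A|-|A'|\|_F\le\|A-A'\|_F$. With the Cauchy–Schwarz inequality, it also gives $\||A|^{1/2}-|A'|^{1/2}\|_F^2\le\sqrt n\,\|A-A'\|_F$. Therefore

$$\mathrm{MFD}\le\sqrt{2\beta}\,\big(\|A-A'\|_F^2/n\big)^{1/4},\qquad\mathrm{MMFD}\le\big(\|A-A'\|_F^2/n^2\big)^{1/4}.$$

For $G$ and $G_p$, we have $\mathbb E\|A-A'\|_F^2\le pn^2$. Apply Jensen's inequality. □

*Proof of part (b).* Suppose that $u\ne v$ and $\|\phi_u-\phi_v\|^2\le j$, where $j\ge1$. Put $x=\mathbf e_u-\mathbf e_v$ and $t=2j$. Since $\lambda^2/(\lambda^2+t^2)\le|\lambda|/(2t)$,

$$\|(I-P)x\|^2\le x^\top(I-P)x\le\frac{x^\top|A|x}{2t}\le\frac14.$$

Thus $\mathbf e_u^\top Px\ge1/2$. By the Cauchy–Schwarz inequality, $1/4\le P_{uu}\,x^\top Px\le2P_{uu}$. So $u$, and likewise $v$, is counted by $L_{2j}$. By (2),

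$$\mathrm{MFD}(G_p,\ast)\le\Big(\frac1n+\frac1{n^2}\sum_{j\ge1}e^{-\beta(j-1)}L_{2j}^2\Big)^{1/2}\le\frac1{\sqrt n}+\frac1n\sum_{j\ge1}e^{-\beta(j-1)/2}L_{2j}.$$

Take expectations and apply Lemma B.1. □

*Proof of part (c).* Put $d=pn\ge2$. By (2), we may assume that $d\le c_0\sqrt n$ for a small absolute constant $c_0$. In particular, $n$ is large. Let $S$ consist of $\lfloor1/p\rfloor$ isolated vertices, and identify the other $N\ge n/2$ vertices with $\mathbb Z_N$.

Balister et al. (2020) proved that, for every $N\ge3$, there are signs $s_0,\dots,s_{N-1}$ with $|\sum_js_jz^j|\ge c\sqrt N$ for all $|z|=1$, where $c>0$ is absolute. The symmetric matrix $M=(s_{u+v})_{u,v\in\mathbb Z_N}$ is a column permutation of a circulant. So its singular values are at least $c_1\sqrt n$, with $c_1$ absolute. Join distinct $u,v\in\mathbb Z_N$ when $s_{u+v}=1$.

After the flips, the block of $A$ on $\mathbb Z_N$ is $D=M/2+J/2+E$, where $J$ is the all-ones matrix. Here $\|E\|_{\rm op}$ is at most one plus the largest number of flips at a vertex within the block. For small $c_0$, the Chernoff bound gives $\|E\|_{\rm op}\le\sigma:=c_1\sqrt n/4$ with probability at least $1/2$.

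Condition on such a $D$. At most one of its singular values is below $\sigma$. Let $\Pi$ be the corresponding spectral projection. Let $\Gamma$ invert $D$ on $\ker\Pi$ and vanish on the range of $\Pi$, so that $\|\Gamma\|_{\rm op}\le1/\sigma$.

For $u\in S$, split column $u$ of $A$ as $(\alpha_u,b_u)$ over $S$ and $\mathbb Z_N$. The vectors $b_u$ are independent of one another and of $D$. We have

$$\mathbb E\|\alpha_u\|^2\le2,\quad\mathbb E\|b_u\|^2\le d,\quad\mathbb E\|b_u\|^4\le d(1+d),\quad\mathbb Eb_ub_u^\top\preceq p(1+d)I.$$

Use $c=(0,\Gamma b_u)$ in (4). Then $\mathbb E\|c\|^2\le d/\sigma^2=O(n^{-1/2})$. The residual is

$$\big(\alpha_u-(b_v^\top\Gamma b_u)_{v\in S},\ \Pi b_u\big).$$

Its expected squared norm is $O(1)$, because $\mathbb E\|\Pi b_u\|^2\le p(1+d)=O(1)$ and

$$\mathbb E\sum_{v\in S}(b_v^\top\Gamma b_u)^2\le\frac{d(1+d)+|S|\,p(1+d)d}{\sigma^2}=O(1).$$

The expected leverage score of $u$ is therefore $O(n^{-1/2}+t^{-2})$. It is also at most $1$ and at most $(1+d)/t^2$, by taking $c=\mathbf e_u$ and $c=0$. Use these three bounds on $[1,\sqrt n]$, $[0,1]$ and $[\sqrt n,\infty)$, respectively. Then (5) shows that the conditional expectation of $|A|_{uu}$ is $O(1)$.

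Finally, $\mathrm{MFD}(G_p,\ast)\ge\langle\zeta(\nu_{G_p}),\zeta(0)\rangle=\frac1n\sum_ue^{-\beta|A|_{uu}}$. By Jensen's inequality, its expectation is at least $\frac{|S|}{2n}e^{-C\beta}\ge e^{-C\beta}/(4d)$. Together with (2), this proves (c). □

### B.4. Proof for Theorem 2.6

*Proof.* **Upper bound.** We use Maurey's sampling argument. Since $\sigma_1\le n$, Lemma A.1(b) lets us remove from $\nu_G$ all points of norm above $C_\beta/\varepsilon$, with error at most $\varepsilon/10$.

Sample $m=\lceil100/\varepsilon^2\rceil$ vertices independently, and give mass $1/m$ to each sampled point that was not removed. The expected squared error is at most $1/m$, so some sample has error at most $\varepsilon/10$.

Rotate this sample into $\mathbb R^m$, and round its points to a net of mesh $\varepsilon/(10\sqrt{2\beta})$ and size $(C_\beta/\varepsilon^2)^m$. Every graph is thus within $3\varepsilon/10$ of one of at most $(1+(C_\beta/\varepsilon^2)^m)^m$ measures. This proves the upper bound.

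**Lower bound.** For large $m$, we construct $m^{m^2/50}$ admissible measures at pairwise distance at least $c_\beta/\sqrt m$. By Theorem 2.3(b), this suffices.

*Step 1: separated matrices.* Let $X$ be a symmetric $m\times m$ matrix with zero diagonal, whose upper entries are independent and uniform on $[-c/\sqrt m,c/\sqrt m]$. For small absolute $c$, we have $\|X\|_{\rm op}\le1/2$ with probability at least $1/2$ (Vershynin, 2018, Corollary 4.4.8). By comparing volumes, each Frobenius ball of radius $m^{3/8}$ has probability at most $(Cm^{-1/8})^{m(m-1)/2}$. So there is an $m^{3/8}$-separated family of at least $m^{m^2/20}$ such matrices with $\|X\|_{\rm op}\le1/2$.

For each member, put $\Theta=\frac2\pi\arcsin(I+X)$, entrywise. These matrices are $\frac12m^{3/8}$-separated. Each $\Theta$ is a convex combination of entrywise powers of $I+X$. By the Schur product theorem, its spectrum lies in $[1/2,3/2]$.

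*Step 2: graphons.* Split $[0,1/2]$ into equal intervals $C_1,\dots,C_m$. For a centered Gaussian vector $y$ with covariance $I+X$, Sheppard's formula gives $\mathbb P(y_i>0,y_j>0)=(1+\Theta_{ij})/4$. So there are sets $N_i\subseteq[1/2,1]$ with $\mu(N_i\cap N_j)=(1+\Theta_{ij})/8$.

Let $W$ be the indicator of $\bigcup_i(C_i\times N_i)\cup(N_i\times C_i)$. The weight $w=e^{-\beta}1_{[0,1/2]}$ is admissible. The span of the $1_{C_i}$ is invariant under $W^2$, which acts there as $(J+\Theta)/(16m)$. By (8), up to an orthogonal map,

$$\nu_{W,w}=\frac{e^{-\beta}}{2m}\sum_{i=1}^m\delta_{\phi_i},\qquad[\phi_1,\dots,\phi_m]=\Phi=\Big(\frac m4(J+\Theta)\Big)^{1/4}.$$

Distinct columns of $\Phi$ are more than $\frac23m^{1/4}$ apart. Also, $\Phi$ is the sum of a rank-one matrix and a matrix of operator norm at most $m^{1/4}$.

*Step 3: separation.* Put $\gamma=10^{-3}$. Call $\Theta'$ a *neighbor* of $\Theta$ if, for some $R\in O(m)$ and permutation matrix $\Pi$, all but at most $\gamma m$ columns of $\Phi'-R\Phi\Pi$ have norm at most one.

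Suppose that they are not neighbors, and fix $R$. The pairs $(i,j)$ with $\|\phi_i'-R\phi_j\|<m^{1/4}/3$ form a matching. Extend it to a permutation. More than $\gamma m$ of its pairs are at distance above one, so

$$\sum_{i,j}k(\phi_i',R\phi_j)\le m-\gamma m(1-e^{-\beta})+m^2e^{-\beta\sqrt m/9}.$$

The two corresponding sums within the clouds are each at least $m$. Hence the MFD between the two measures is at least $c_\beta/\sqrt m$.

*Step 4: counting neighbors.* For a neighbor, put $\Psi=R\Phi\Pi$. Then $\Phi'-\Psi=E+L$ with $\|E\|_F\le\sqrt m$ and $\operatorname{rank}L\le\gamma m$. Moreover,

$$\frac m4(\Theta'-\Pi^\top\Theta\Pi)=(\Phi'^\top\Phi')^2-(\Psi^\top\Psi)^2.$$

The right side telescopes into four products. Each has one factor equal to $E+L$ or its transpose. Its other three factors each have operator norm at most $m^{1/4}$ after removal of a rank-one matrix.

It follows that $\Theta'-\Pi^\top\Theta\Pi$ is within Frobenius distance $16m^{1/4}$ of a matrix of rank at most $4\gamma m+12\le r:=\lfloor5\gamma m\rfloor$. By taking the truncated singular value decomposition, we may assume that this matrix has operator norm at most one.

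Such matrices have the form $UV^\top$, where $U,V$ are $m\times r$ contractions. Rounding the entries of $U$ and $V$ to multiples of $m^{-2}$ gives a Frobenius $1$-net of size at most $(3m^2)^{2mr}\le m^{m^2/40}$.

Two neighbors with the same $\Pi$ and the same net point are within $32m^{1/4}+2<\frac12m^{3/8}$ of each other, so they coincide. Each matrix therefore has at most $m!\,m^{m^2/40}$ neighbors. A greedy choice leaves at least $m^{m^2/50}$ matrices of which no two are neighbors. Step 3 and the choice $m\asymp_\beta\varepsilon^{-2}$ complete the proof. □
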